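\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tail}{\mathcal{T}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Identifiability of the nonlinear dynamics of interacting cells from a single snapshot without stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tissue section shows neither the cells that have been killed nor the state from which the tissue started. This work asks whether the positions of the living cells nevertheless determine the rules by which cells divide, die, change type and are recruited. We consider any number of types of diffusing cells whose rates are unknown nonlinear functions of the local composition. The main result is that the law of the configuration in one bounded window at one time determines all of these functions and all motilities, up to one time scale for each interacting group of types. It requires no stationarity, no knowledge of the initial state, no genericity and no restriction on the interaction graph. The essential assumptions are that every type divides, that daughters start at the position of the mother, and that neighborhoods are sensed through one kernel of finite range. The proof uses the large-wavenumber tails that sister cells leave in correlation functions of higher order. For tumor-immune tissue, the result means that directed killing and the whole nonlinear reaction term are in principle determined by a snapshot of a growing tumor, even where pair correlations are blind to direction.
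\end{abstract}

\section{Introduction}\label{sec:intro}

Multiplexed imaging records the position and type of each cell in a piece of tissue at one moment. The questions asked of such data are dynamical: which type kills which, which type is recruited by which, and whether the tumor will be controlled or escape. With a proliferation marker, division rates can be regressed on the composition of the neighborhood \citep{somer2026}. Death is harder to access. A killed cell has left the pattern, and a shortage of close pairs of two types does not say which of the two was removed.

\citet{schlicke2026} showed that diffusion resolves this ambiguity in a linear model. For a stochastic reaction-diffusion system linearized at a homogeneous stationary state, the structure factor generically determines the directed interaction matrix and the motilities up to the time scale. That paper names three main limitations. Control and escape are nonlinear phenomena, a growing tumor is not stationary, and a tissue consists of discrete cells. Each of them affects the basis of the argument. For interacting cells the moment equations do not close and the unknowns are functions. Without stationarity every moment equation also contains a time derivative, which a snapshot does not show.

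Here the three limitations are removed together, and so is the genericity condition. We prove that the law of the cell pattern in a ball of five interaction radii determines the division, death, switching and recruitment rates as functions of the local composition, together with the motilities, up to the time scale (Theorem~\ref{thm:main}). The mechanism is that two very close cells of one type are most likely sisters. They produce a tail of order $|k|^{-2}$ in every correlation function, with a coefficient equal to the ratio of division rate and motility. This holds at all times, so the unobserved time derivative has the same tail and can be eliminated. What remains is an identity that involves only the snapshot and the rates, and most of the work consists in showing that it has no spurious solutions.

Section~\ref{sec:setup} introduces the model and the observation, and Section~\ref{sec:results} gives the proofs. Section~\ref{sec:application} treats two examples. Section~\ref{sec:discussion} compares the result with earlier work and states its limitations.

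\section{Definitions and observables}\label{sec:setup}

Let $d\in\{2,3\}$ and $K\ge1$. A cell $x$ has a type $\tau(x)\in\{1,\dots,K\}$ and a position in $\R^d$, which is also written $x$. The cell of type $l$ at the same position is $x^l$, and integrals over cells include the sum over types. A configuration $\gamma$ is a locally finite collection of cells, written additively and with repetitions allowed. It is \emph{simple} if its positions are distinct. We write $B_s$ for the open ball of radius $s$ around the origin, $e_l$ for the unit vectors of $\R^K$, and $\jb{k}=(1+|k|^2)^{1/2}$.

The sensing kernel $\varphi\ge0$ is smooth and radial with integral one. It vanishes for $|z|\ge r$ and is positive for all $|z|<r$ close to $r$. The local composition at $x$ is
\[
\rho(x,\gamma)=\sum_{z\in\gamma}\varphi(z-x)\,e_{\tau(z)}\in[0,\infty)^K .
\]
A cell of type $i$ diffuses with motility $D_i>0$. If the other cells create the composition $\rho$ at its position, it divides at rate $b_i(\rho)$, dies at rate $m_i(\rho)$ and switches to type $j\neq i$ at rate $q_{ij}(\rho)$. Cells of type $i$ are recruited at rate $\beta_i(\rho)$ per unit volume. A \emph{model} is a tuple $\theta=(D,b,m,q,\beta)$. With $D_x=D_{\tau(x)}$, $b(x,\gamma)=b_{\tau(x)}(\rho(x,\gamma))$ and similar notation for the other rates, its generator is
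\begin{align}
Lf(\gamma)={}&\sum_{x\in\gamma}\Big\{D_x\Delta_xf(\gamma)+b(x,\gamma-x)[f(\gamma+x)-f(\gamma)]+m(x,\gamma-x)[f(\gamma-x)-f(\gamma)]\notag\\
&\quad+\sum_{l\ne\tau(x)}q_{\tau(x)l}(x,\gamma-x)[f(\gamma-x+x^l)-f(\gamma)]\Big\}+\int\beta(y,\gamma)[f(\gamma+y)-f(\gamma)]\,dy.\label{eq:gen}
\end{align}

\begin{assumption}[Rates]\label{ass:rates}
The rates are nonnegative and smooth on $[0,\infty)^K$. They grow at most linearly, and their derivatives grow at most polynomially. The division rates $b_i$ are bounded and strictly positive.
\end{assumption}

\begin{assumption}[Low densities]\label{ass:low}
Either $\varphi(0)=0$, or the rates are real analytic on $(0,\infty)^K$.
\end{assumption}

Both assumptions are in force for all models below. The second is made because a newborn cell senses its sister with weight $\varphi(0)$. In the proof of Theorem~\ref{thm:main} it serves only to extend an identity between rates from the set $\{\rho:\rho_l>2\varphi(0)\text{ for all }l\}$ to all $\rho$. We refer to this step as \emph{continuation}.

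The kernel takes every small positive value near the sphere of radius $r$. Hence every $\rho\in[0,\infty)^K$ equals $\rho(x,\eta)$ for some finite simple $\eta$, which can be placed inside the sphere $|z-x|=r$ and arbitrarily close to any given point of it. We use this freedom to prescribe compositions throughout.

\begin{definition}[Weights]\label{def:weight}
A \emph{weight of order} $n\ge0$ is a function $F(\bx;\eta)$ of labeled cells $\bx=(x_1,\dots,x_n)$ and a configuration $\eta$ with the following properties for some ball $U$. It vanishes unless all $x_a\in U$, and it depends on $\eta$ only through the cells in $U$. It is smooth in all positions, and its derivatives of any fixed order, including order zero, are bounded by a polynomial in the number $\eta(U)$ of these cells. We put
\[
\overline F(\gamma)=\sum_{\bx\subset\gamma}F(\bx;\gamma-\bx),
\]
where the sum runs over ordered $n$-tuples of different members of $\gamma$.
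\end{definition}

The function $\overline F$ is a weight of order zero, and $L$ maps weights of order zero to weights of order zero.

\begin{definition}[Evolution, snapshot]\label{def:snap}
An \emph{evolution} of $\theta$ is a measurable family $(\mu_t)_{0\le t\le T}$, $T>0$, of probability laws on configurations such that
\[
\sup_{t,x}\mu_t\big(\gamma(x+B_1)^N\big)<\infty\ \text{ for all }N,\qquad \mu_t(f)=\mu_0(f)+\int_0^t\mu_s(Lf)\,ds
\]
for all weights $f$ of order zero. Its final law $\mu_T$ is a \emph{snapshot} of $\theta$ if all $K$ types are simultaneously present with positive $\mu_T$-probability.
\end{definition}

Neither $\mu_0$ nor $T$ is known to the observer. Finite and infinite populations are covered, and so are stationary laws. Iterating the equation shows that $t\mapsto\mu_t(f)$ is smooth on $[0,T]$. Evolutions are obtained in the usual way as limits of finite systems on growing tori, since $W=\sum_{z\in\gamma}e^{-\jb{z-x}}$ satisfies $LW^N\le C_N(1+W^N)$. The proofs use no particular construction and no uniqueness of the evolution.

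\begin{definition}[Interaction graph]\label{def:graph}
Two types $i\ne j$ are adjacent if, possibly after exchanging them, $q_{ij}\not\equiv0$ or one of the rates $b_i,m_i,\beta_i,q_{il}$ depends on $\rho_j$.
\end{definition}

For a weight $F$ of order $n$, the \emph{weighted correlation function} $p^F_t$, at first a measure, and the \emph{weighted structure factor} are defined by
\[
\int\psi(\bx)\,p^F_t(\bx)\,d\bx=\mu_t(\overline{\psi F}),\qquad S_t(\bk;F)=\mu_t\big(\overline{e^{\im\bk\cdot\bx}F}\big),\quad \bk=(k_1,\dots,k_n).
\]
With $\psi$ of compact support, the first formula also defines $p^F_t$ on tuples of any length when $F$ depends on $\eta$ alone.

\section{Results}\label{sec:results}

We begin with the equation that replaces the Lyapunov equation of the linear theory. We may split a weight according to the types of $x_1,\dots,x_n$, and then write $D_a=D_{x_a}$.

\begin{lemma}[Equation for the weighted structure factors]\label{lem:eq}
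For a weight $F$ of order $n$,
\begin{equation}\label{eq:lift}
L\overline F=\sum_a D_a\overline{\Delta_aF}+\overline{RF}+2\sum_{a<a'}\overline{M_{aa'}F}+\sum_a\overline{J_aF}.
\end{equation}
Here $M_{aa'}F$ is obtained by setting $x_{a'}=x_a$ and multiplying by the division rate of $x_a$ before the division. It is zero if the two types differ. The weight $J_aF$ is the integral of $F$ over $x_a$ against the recruitment rate. Both have order $n-1$. Further,
\[
RF=L^{\bx}F+\sum_a\Big\{2bF(\bx;\eta+x_a)-(b+m)F+\sum_{l}q_{\tau(x_a)l}\big[F|_{x_a\to x_a^l}-F\big]\Big\},
\]
where the rates in braces are those of $x_a$, and $L^{\bx}$ is $L$ acting on $\eta$ with all rates evaluated in the presence of $\bx$. Consequently,
\begin{equation}\label{eq:fourier}
\Big(\partial_t+\sum_aD_a|k_a|^2\Big)S(\bk;F)=2\im\sum_aD_ak_a\cdot S(\bk;\nabla_aF)+S(\bk;R_1F)+E(\bk;F),
\end{equation}
with $R_1=R+\sum_aD_a\Delta_a$ and
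\[
E(\bk;F)=2\sum_{a<a'}S(\bk^{aa'};M_{aa'}F)+\sum_aS\big(\bk^a;J_a(e^{\im k_a\cdot x_a}F)\big).
\]
In $\bk^{aa'}$ the entries $k_a,k_{a'}$ are replaced by their sum, and in $\bk^a$ the entry $k_a$ is omitted.
\end{lemma}

\begin{proof}
Insert $\overline F$ into \eqref{eq:gen} and sort the tuples after each event by the labels of the cells involved. After a division, none, one or both of the daughters carry a label. These cases give the division term of $L^{\bx}$, the term $2bF(\bx;\eta+x_a)$ and the terms $2M_{aa'}F$. A recruited cell contributes to $L^{\bx}$ if it is unlabeled and to $J_a$ if it carries the label $a$. Tuples that contained the dividing or dying cell are lost, which gives $-(b+m)F$. Motion and switching preserve the labels. This proves \eqref{eq:lift}. Since $R$ commutes with multiplication by functions of the labeled positions, \eqref{eq:fourier} follows by applying \eqref{eq:lift} to $e^{\im\bk\cdot\bx}F$.
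\end{proof}

Let $\xi$ be a simple tuple, let $x\in\xi$, and let $x'$ be a further cell at position $x+h$. For a function $u$ of $\xi+x'$ put
\[
\hat u(\xi,k)=\int e^{\im k\cdot h}\psi(h)\,u(\xi+x')\,dh,
\]
where the smooth cutoff $\psi$ equals one near $0$ and keeps $x'$ away from the other cells. The \emph{tail} of $u$ is
\[
\tail u(\xi)=\lim_{|k|\to\infty}|k|^2\hat u(\xi,k).
\]
Such limits are taken in a fixed direction $\omega=k/|k|$. Limits and bounds for $\hat u$ are understood locally uniformly in $\xi$ with all derivatives in $\xi$. A function that is smooth across $h=0$ has tail zero. We write $g_i=b_i/D_i$.

\begin{lemma}[Regularity and tails]\label{lem:tail}
Let $F$ be a weight and $0<t\le T$.
\begin{enumerate}
\item[(i)] $p^F_t$ and $\partial_tp^F_t$ are square integrable functions, and they are smooth on simple tuples.
\item[(ii)] If $x$ and $x'$ have the same type, then $\tail p^F_t=p^{F_*}_t$ and $\tail\partial_tp^F_t=\partial_tp^{F_*}_t$, where
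\[
F_*(\xi;\eta)=g(x,\xi-x+\eta)\,F(\xi+x;\eta).
\]
Moreover $|k|^3\,\widehat{h\,p^F_t}\to2\im\,\omega\,\tail p^F_t$.
\item[(iii)] If their types differ, the transforms of $p^F_t$ and $\partial_tp^F_t$ are $O(|k|^{-4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
All bounds in this proof are uniform for $t\in[t_0,T]$, for each $t_0>0$, and over weights with a common ball and common polynomial bounds. Consider the weights whose labeled positions are supported in a given compact set. This class is stable under $\nabla_a$ and $R_1$. We claim that if $|E(\bk;F)|\le Cw(\bk)$ on the class, then for every $N$
\begin{equation}\label{eq:boot}
|S(\bk;F)|\le C_N\big(\jb{\bk}^{-2}w(\bk)+\jb{\bk}^{-N}\big).
\end{equation}
For $N=0$ this follows from the moment bound. If it holds for $N$, the right-hand side of \eqref{eq:fourier} is at most $C(w+\jb{\bk}^{1-N})$. Variation of constants from time $t_0/2$ gains a factor $\jb{\bk}^{-2}$, which gives \eqref{eq:boot} for $N+1$. The same argument applies to $\partial_t^jS$, which solves the differentiated equation and is a priori $O(\jb{\bk}^{2j})$. Thus all of the following bounds also hold for time derivatives.

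We apply \eqref{eq:boot} by induction on the order. By integration by parts, the weights $\jb{k_a}^NJ_a(e^{\im k_a\cdot x_a}F)$ obey bounds independent of $k_a$. If the structure factors of order $n-1$ have a square integrable majorant $w_{n-1}$, we can take $w=\sum w_{n-1}(\bk^{aa'})+\sum w_{n-1}(\bk^a)$. Then $\jb{\bk}^{-2}w$ is square integrable, because $\int_{\R^d}\jb{k}^{-4}dk<\infty$ for $d\le3$. If $F$ is supported on simple tuples, all $M_{aa'}F$ vanish, and the induction shows that $S$ decays faster than any power. This proves (i).

Now multiply $F$ by cutoffs so that only $x$ and $x'$ can coincide. Let $\ell$ be the variable dual to $\xi$. The Fourier transform of $\widehat{p^F_t}(\cdot,k)$ is $S(\bk;F)$ with $k_{x'}=k$, $k_x=\ell_x-k$ and $k_z=\ell_z$ for the other cells. The only division term in $E$ is $2S(\ell;M_{xx'}F)$, and it decays rapidly in $\ell$. The recruitment terms of $x$ and $x'$ decay rapidly in $\bk$. By induction, the other recruitment terms are $O(\jb{k}^{-2}\jb{\ell}^{-N})$, and \eqref{eq:boot} gives
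\begin{equation}\label{eq:pair}
|S(\bk;F)|\le C_N\jb{k}^{-2}\jb{\ell}^{-N}.
\end{equation}
Insert this bound and its analog for $\partial_tS$ into \eqref{eq:fourier}. For equal types and fixed $\ell$ we obtain
\[
2D_x|k|^2S(\bk;F)=2S(\ell;M_{xx'}F)+O(|k|^{-1}).
\]
Since $M_{xx'}F=D_xF_*$, dominated convergence in $\ell$ proves the formula for $\tail p^F_t$. The differentiated equation gives the one for $\tail\partial_tp^F_t$.

If $M_{xx'}F=0$, inserting \eqref{eq:pair} into \eqref{eq:fourier} improves $\jb{k}^{-2}$ to $\jb{k}^{-3}$. This applies to the components of $hF$. Since $(\nabla_{x'}-\nabla_x)h=2I$, equation \eqref{eq:fourier} then yields $|k|^2S(\bk;hF)=2\im k\,S(\bk;F)+O(|k|^{-2})$, which completes (ii). For different types the improved bound applies to $F$ and to all $\nabla_aF$. One more insertion gives $\jb{k}^{-4}$ and proves (iii).
\end{proof}

By \eqref{eq:pair}, $p_t^F(\xi+x')$ is square integrable in $h$ for every fixed simple $\xi$, and depends smoothly on $\xi$ in that norm. Integrals over an additional cell therefore have a pointwise meaning.

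We now localize. Choose smooth functions $\zeta,\chi$ with values in $[0,1]$, such that $\zeta=1$ on $B_{3r}$ with support in $B_{7r/2}$, and $\chi=1$ on $B_{9r/2}$ with support in $B_{5r}$. Put
\[
Z(\eta)=\prod_{z\in\eta}(1-\chi(z)),\qquad p=p^Z_T,\qquad \dot p=\partial_tp^Z_t|_{t=T}.
\]
Thus $p(\xi)$ is the density for finding the cells $\xi$ and no other cell nearby. It is determined by the law of the snapshot in $B_{5r}$. A weight of order zero is called \emph{remote} if it vanishes whenever there is a cell in $B_{3r}$. We set $q_{0j}=\beta_j$ and read $z^0$ as the absence of a cell.

\begin{lemma}[Local equation]\label{lem:master}
There is a remote weight $Z_1$ such that, as distributions on tuples $\xi$ in $B_{2r}$,
\begin{align}
\dot p(\xi)-p^{Z_1}_T(\xi)={}&\sum_{z\in\xi}D_z\Delta_zp(\xi)-\Lambda(\xi)p(\xi)+\sum_{z\in\xi}\ \sum_{0\le l\le K,\ l\ne\tau(z)}q_{l\tau(z)}(z,\xi-z)\,p(\xi-z+z^l)\notag\\
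&+\int\zeta(y)m(y,\xi)\,p(\xi+y)\,dy+2\sum_{\{z,z'\}\subset\xi}\delta(z-z')\,b(z,\xi-z-z')\,p(\xi-z').\label{eq:master}
\end{align}
The last sum runs over pairs of equal type, and
\[
\Lambda(\xi)=\sum_{z\in\xi}\Big(b+m+\sum_{l\ge1}q_{\tau(z)l}\Big)(z,\xi-z)+\int\zeta(y)\beta(y,\xi)\,dy .
\]
For $x,x'$ of equal type, each of $u=p,\ \dot p,\ p^{Z_1}_T$ satisfies
\begin{equation}\label{eq:clone}
\tail u(\xi)=g(x,\xi-x)\,u(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:lift} to $\psi(\bx)Z(\eta)$ and note that $Z(\eta+x_a)=0$. Only $L^{\bx}Z$ needs comment. Its terms for motion and division are remote and independent of $\bx$, and switching does not change $Z$. Death and recruitment contribute
\[
\sum_{y\in\eta}\chi(y)\,m(y,\bx+\eta-y)\,Z(\eta-y)-Z(\eta)\int\chi(y)\,\beta(y,\bx+\eta)\,dy .
\]
Split $\chi=\zeta+(\chi-\zeta)$. In the part with $\zeta$, the factor $Z$ vanishes unless all cells sensed by $y$ belong to $\bx$. This part gives the two integrals in the statement. The other part is remote and independent of $\bx$. Finally, \eqref{eq:clone} is Lemma~\ref{lem:tail}(ii), since a cell in $B_{2r}$ senses no cell of $\eta$ where a remote weight is nonzero.
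\end{proof}

\begin{lemma}[Positivity]\label{lem:pos}
For every $n\ge0$, the function $p$ has a positive lower bound on the simple $n$-tuples in $B_{5r}$.
\end{lemma}

\begin{proof}
Choose $r_1>5r+1$ such that $B_{r_1}$ contains all types with positive probability. Let $\phi(s)=(1-e^{-s})_+^3$, so that $\phi'\ge\phi(1-\phi)$ and $\phi''\ge-\phi'$. For $c>0$ and $c(T-t)\le1$ put
\[
\vartheta_t(z)=\phi\big(|z|-r_1-c(T-t)\big),\qquad Y_t(\eta)=\prod_{z\in\eta}\vartheta_t(z).
\]
The sum $\sum_{z\in\gamma}e^{-|z|}$ has bounded moments of all orders. Hence, almost surely, $Y_t(\eta)>0$ if $\eta\subset\gamma$ has no cell in the closure of $B_{r_1+1}$. For the same reason \eqref{eq:lift} can be integrated for $F=\psi(\bx)Y_t(\eta)$: approximate $\vartheta_t$ by smooth functions equal to one far away and use dominated convergence.

Let $\psi\ge0$ be supported on tuples of at most $n_1$ cells in $B_{r_1+3}$. The rates grow at most linearly, and $1-\vartheta_t$ changes by a bounded factor over a bounded distance. Therefore the total rate of the labeled cells, the division loss $\sum_{z\in\eta} b\,(1-\vartheta_t(z))$ and the recruitment loss $\int\beta\,(1-\vartheta_t)$ are each at most $C+C\sum_{z\in\eta}(1-\vartheta_t(z))$, with $C$ depending on $n_1$ but not on $c$. The remaining jump terms of $RF$ are nonnegative. On the other hand,
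\[
(\partial_t+D_z\Delta)\vartheta_t\ge(c-D_z)\,\vartheta_t(1-\vartheta_t)\qquad\text{for }c\ge D_z .
\]
For large $c$ it follows that $(\partial_t+R)F\ge-CF$. So the nonnegative measures $P_t=p_t^{Y_t}$, which are weakly continuous in $t$, satisfy
\[
\Big(\partial_t-\sum_aD_a\Delta_a+C\Big)P_t\ \ge\ \text{the division source in \eqref{eq:lift}}\ \ge\ 0 .
\]
By comparison with the Dirichlet heat kernel, once $P_t$ is nonzero for a list of types, it is bounded below on compact sets at all later times. Since $b>0$, the source is then nonzero for every list obtained by repeating one of these types.

To start this induction, take a cutoff $\chi_1$ with values in $[0,1]$, equal to one on $B_{r_1+1}$ and supported in $B_{r_1+2}$. Labeling all cells in $B_{r_1+2}$ shows that for some list $\nu$ containing every type and some $\psi\ge0$ on that list, the weight $F_0=\psi\prod_{z\in\eta}(1-\chi_1(z))$ has $\mu_T(\overline{F_0})>0$. By continuity the same holds near $T$, so $P_t\ne0$ for the list $\nu$ and all $t$ near $T$. Take $n_1=|\nu|+n$. Then $P_T$ is bounded below on compact sets for $\nu$ extended by any $n$ types.

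Finally, integrate the cells $\xi'$ of the list $\nu$ over the shell $r_1-1<|z|<r_1$. If $Y_T(\gamma-\xi-\xi')\neq0$, then $\xi'$ is an ordering of the cells of $\gamma-\xi$ in $B_{r_1}$, and $Z(\gamma-\xi)=1$. Thus $|\nu|!\,p(\xi)\ge\int P_T(\xi+\xi')\,d\xi'$, which proves the claim.
\end{proof}

The following operation will be used repeatedly. Suppose that a linear identity between values of $p$, with smooth coefficients, holds on simple tuples. To \emph{merge} a cell $z'$ into $z$ means to place $z'$ at $z+h$ and to take the tail of the identity. By Lemma~\ref{lem:tail} the rules are:
\begin{itemize}
\item Coefficients are evaluated at $h=0$, so they continue to count both cells.
\item A factor $p$ whose argument has cells of equal type at $z$ and $z+h$ loses one of them, and is multiplied by the value of $g$ for the other one in that argument.
\item Every other term disappears.
\end{itemize}
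The rules also hold under the integral in $\int w(y,\xi)p(\xi+y)\,dy$, for smooth $w$ supported in $|y|\le 7r/2$. Indeed, this integral is the correlation function of the weight $\sum_{y\in\eta}w(y,\xi)Z(\eta-y)$. The result is again an identity on simple tuples, so merging can be iterated.

\begin{proposition}[Division and switching]\label{prop:div}
The law of a snapshot in $B_{5r}$ determines the functions $b_i/D_i$ and $q_{ij}/(D_i+D_j)$.
\end{proposition}

\begin{proof}
By \eqref{eq:clone} and Lemma~\ref{lem:pos}, $g(x,\eta)=\tail p(x+\eta)/p(x+\eta)$, and $\rho=\rho(x,\eta)$ is arbitrary. Next take the tail of \eqref{eq:master} for a pair of types $i\ne j$. By Lemma~\ref{lem:tail}(iii), only the second derivatives in $h$ and two switching terms contribute. This gives
\[
\lim|k|^4\hat p=\frac{q_{ij}(\rho+\varphi(0)e_i)\,g_i(\rho)\,p(\eta+x^i)+q_{ji}(\rho+\varphi(0)e_j)\,g_j(\rho)\,p(\eta+x^j)}{D_i+D_j}.
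\]
So the right-hand side is determined. Merging a further cell of type $i$ into $x$ removes the second summand and determines $q_{ij}(\rho+2\varphi(0)e_i)/(D_i+D_j)$. Continuation completes the proof.
\end{proof}

From now on, $\theta$ and $\theta'$ are two models with the same kernel that have snapshots with the same law in $B_{5r}$. They share $p$ and $g$. Put $s_i=D_i'/D_i$, so that $b_i'=s_ib_i$. Fix an arbitrary type $i$, and for each coefficient $X$ of the model write
\[
\tilde X=X'-s_iX .
\]
Then $\tilde D_i=0$ and $\tilde b_i=0$. We write $\partial_l=\partial/\partial\rho_l$ and $a_{jl}=\partial_l\log b_j$. The next lemma eliminates the time derivative and everything outside the window.

\begin{lemma}[Sister identity]\label{lem:sister}
Let $\xi=x+\eta$ be simple and contained in $B_{2r}$, with $x$ of type $i$. Write $b_x=b(x,\eta)$. Then
\begin{equation}\label{eq:sister}
\Gamma(\xi)p(\xi)+\sum_{z\in\xi}\sum_{l\ne\tau(z)}f_l(z,\xi)\,p(\xi-z+z^l)=\int w(y,\xi)\,p(\xi+y)\,dy+\sum_{z\in\eta}\tilde D_z\frac{\Delta_z(b_xp)-b_x\Delta_zp}{b_x},
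\end{equation}
where $0\le l\le K$ and
\begin{gather*}
\Gamma(\xi)=\tilde\Lambda(\xi+x)-\tilde\Lambda(\xi),\qquad w(y,\xi)=\tilde m(y,\xi+x)\frac{b(x,\eta+y)}{b_x}-\tilde m(y,\xi),\qquad f_l(x,\xi)=\tilde q_{li}(x,\eta),\\
f_l(z,\xi)=\tilde q_{l\tau(z)}(z,\xi-z)-\tilde q_{l\tau(z)}(z,\xi+x-z)\frac{b(x,\eta-z+z^l)}{b_x}\qquad(z\in\eta).
\end{gather*}
The coefficients $w(y,\xi)$ and $f_l(z,\xi)$ vanish if $y$, respectively $z$, has distance at least $r$ from $x$.
\end{lemma}

\begin{proof}
Subtract $s_i$ times equation \eqref{eq:master} for $\theta$ from the same equation for $\theta'$. The difference contains no Laplacian and no division source for cells of type $i$. Its left-hand side satisfies \eqref{eq:clone}, because all four of its terms do so with the same $g$. Merge a cell of type $i$ into $x$, which commutes with the remaining Laplacians. Divide by $g(x,\eta)$ and subtract the difference equation at $\xi$. The left-hand side cancels, and the merging rules turn the right-hand side into \eqref{eq:sister}. The factor $\zeta$ can be dropped because it equals one within distance $r$ of $x$.
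\end{proof}

We now remove the terms of \eqref{eq:sister} one kind at a time.

\begin{lemma}[Motilities and switching]\label{lem:motil}
For all types $l,j$:
\begin{enumerate}
\item[(i)] $(s_l-s_i)\,\partial_lb_i=0$;
\item[(ii)] $q_{lj}'=s_jq_{lj}=s_lq_{lj}$ and $\partial_i\tilde q_{lj}=0$.
\end{enumerate}
The last sum in \eqref{eq:sister} and all $f_l$ with $l\ge1$ vanish.
\end{lemma}

\begin{proof}
(i) Let $z\in\eta$ have type $l$. Add a cell $z'$ of type $l$ at $z+h$ and take the tail of \eqref{eq:sister}. In the coordinates $(z,h)$, the only term with a derivative in $h$ is
\[
2\tilde D_l\,a_{il}\big(\rho(x,\eta+z')\big)\,\big[\nabla\varphi(z+h-x)-\nabla\varphi(z-x)\big]\cdot\nabla_hp .
\]
Up to a smooth multiple of $p$, this equals $\nabla_h\cdot(Ah\,p)$ for a smooth matrix $A$ whose value at $h=0$ is $A_0=2\tilde D_la_{il}(\rho(x,\eta+z))\nabla^2\varphi(z-x)$. By Lemma~\ref{lem:tail}(ii), its tail is $2\,\omega^TA_0\omega\,\tail p$. The tails of all other terms are independent of $\omega$. The identity, known for $h\ne0$, holds across $h=0$ as well: the transform of each term tends to zero, whereas a distribution supported at $0$ has a polynomial transform. Since $\tail p>0$, the symmetric matrix $A_0$ is a multiple of the identity.

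A radial function whose Hessian is a multiple of the identity on a shell has the form $c_1+c_2|z|^2$ there. For $\varphi$ this is impossible on any shell $r-\varepsilon<|z|<r$, because $\varphi$ is positive and vanishes to infinite order at the outer boundary. So we can choose $z$ with $\varphi(z-x)$ arbitrarily small and with $\nabla^2\varphi(z-x)$ not a multiple of the identity. The other cells are arbitrary. Hence $\tilde D_la_{il}=0$, and $\tilde D_l=(s_l-s_i)D_l$ gives (i). In particular the last sum in \eqref{eq:sister} vanishes.

(ii) Let $z\in\xi$ have type $j$, and let $l\ge1$, $l\ne j$. Merge a cell $z'$ of type $l$ into $z$. Only two terms survive, the one in which $z$ is replaced by $z^l$ and the one in which $z'$ is replaced by $z'^j$. Merging a second cell of type $l$ removes the latter. By positivity,
\begin{equation}\label{eq:fl}
f_l(z,\xi+2z^l)=0 .
\end{equation}
For $z=x$, continuation gives $q_{li}'=s_iq_{li}$. Proposition~\ref{prop:div} then yields $s_i(D_l+D_i)=s_lD_l+s_iD_i$, that is $s_l=s_i$, unless $q_{li}\equiv0$. As $i$ was arbitrary, the first part of (ii) follows.

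If $\tilde q_{lj}\not\equiv0$, then $s_l=s_j\ne s_i$. By (i), $b_i$ depends on neither $\rho_l$ nor $\rho_j$. For $z\ne x$, equation \eqref{eq:fl} then says that $\tilde q_{lj}(\rho+\sigma e_i)=\tilde q_{lj}(\rho)$, for all $\rho$ with entries above $2\varphi(0)$ and all small $\sigma=\varphi(z-x)$. By continuation $\partial_i\tilde q_{lj}=0$. In each case $f_l$ vanishes identically.
\end{proof}

The death rates enter \eqref{eq:sister} through an integral over the unknown position of the dead cell. We localize this integral to the intersection of two almost tangent sensing ranges.

\begin{lemma}[Nonlinear part of the death rates]\label{lem:lens}
The functions $\alpha_l=\partial_i\tilde m_l$, $1\le l\le K$, and $\alpha_0=\partial_i\sum_l\tilde\beta_l$ are constant. If $l\ge1$ and $\alpha_l\ne0$, then no division rate depends on $\rho_l$. Moreover,
\[
w(y,\xi)=\alpha_{\tau(y)}\,\varphi(y-x).
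\]
\end{lemma}

\begin{proof}
Let $u\in\eta$ have type $j$ and $r<|u-x|<2r$. Suppose that no cell of $\xi$ lies in the lens $(x+B_r)\cap(u+B_r)$. In \eqref{eq:sister}, merge a cell of type $j$ into $u$, divide by $g(u,\xi-u)$ and subtract \eqref{eq:sister} itself. A cell $z$ with $|z-x|<r$ neither senses $u$ nor is sensed by it. Hence the terms with $f_0$ cancel, and only recruitment contributes to $\Gamma(\xi+u)-\Gamma(\xi)$.

To write down the result, put $\rho_x=\rho(x,\xi-x)$, $\rho_u=\rho(u,\xi-u)$, $\rho_y=\rho(y,\xi)$ and
\[
\Phi_l(\sigma,\sigma')=\tilde m_l(\rho_y+\sigma e_i+\sigma'e_j)\frac{b_i(\rho_x+\sigma e_l)}{b_i(\rho_x)}\frac{b_j(\rho_u+\sigma'e_l)}{b_j(\rho_u)},\qquad
\Phi_0(\sigma,\sigma')=\sum_l\tilde\beta_l(\rho_y+\sigma e_i+\sigma'e_j).
\]
Let $\square\Phi=\Phi(\sigma,\sigma')-\Phi(\sigma,0)-\Phi(0,\sigma')+\Phi(0,0)$, evaluated at $\sigma=\varphi(y-x)$ and $\sigma'=\varphi(y-u)$. Then, with integrals over positions,
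\[
p(\xi)\int\square\Phi_0\,dy=\sum_{l=1}^K\int\square\Phi_l\ p(\xi+y^l)\,dy .
\]
Fix $|x|=r$ and let the position of $u$ tend to $-x$. The lens shrinks to the origin $o$, so it is eventually empty if no cell is at $o$. Uniformly on the lens, $\square\Phi=\sigma\sigma'(\partial_\sigma\partial_{\sigma'}\Phi(0,0)+o(1))$. Dividing by $\int\sigma\sigma'dy>0$ and passing to the limit gives
\begin{equation}\label{eq:lens}
p(\xi)\sum_l\partial_i\partial_j\tilde\beta_l(\rho_o)=\sum_lQ_l\,p(\xi+o^l),\qquad Q_l=\big(\partial_j+a_{jl}(\rho_u)\big)\big(\partial_i+a_{il}(\rho_x)\big)\tilde m_l(\rho_o),
\end{equation}
where the derivatives act on $\rho_o$ only.

Add a cell of type $l$ at position $h$ and take the tail of \eqref{eq:lens}. Only the $l$-th term on the right survives, so $Q_l=0$ with $\rho_o$ replaced by $\rho_o+\varphi(0)e_l$. The compositions $\rho_x,\rho_u,\rho_o$ can be prescribed independently, by cells near $2x$, near $-2x$, and near a point of length $r$ orthogonal to $x$. By continuation, $Q_l=0$ for all $\rho_x,\rho_u,\rho_o$ and all $j,l$. Now \eqref{eq:lens} shows that $\alpha_0$ is constant.

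To solve $Q_l=0$ we use the following fact. If $v\not\equiv0$ grows at most polynomially and $(\partial_j+a_{jl}(\rho'))v=0$ for all $\rho'$, then $a_{jl}\equiv0$. Indeed, $a_{jl}$ must be a constant $a$. Then $b_j(\rho+te_l)=e^{at}b_j(\rho)$ forces $a\le0$, and $v(\rho+te_j)=e^{-at}v(\rho)$ forces $a\ge0$.

Suppose that some $b_j$ depends on $\rho_l$. The fact gives $(\partial_i+a_{il}(\rho_x))\tilde m_l=0$ for every $\rho_x$. Applied once more, it shows that either $\tilde m_l\equiv0$, or $a_{il}\equiv0$ and $\partial_i\tilde m_l\equiv0$. In both cases $\alpha_l=0$, and $w=0$ for cells $y$ of type $l$. If no $b_j$ depends on $\rho_l$, then $Q_l=\partial_j\partial_i\tilde m_l=0$ for all $j$. So $\alpha_l$ is constant and $w=\alpha_l\varphi(y-x)$.
\end{proof}

The constants $\alpha_l$ describe mass-action killing. They include the possibility that the two models differ only in which partner of an encounter dies. The next lemma excludes this.

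\begin{lemma}[Linear part of the death rates]\label{lem:linear}
We have $\alpha_1=\dots=\alpha_K=0$ and $\tilde m_i\equiv-\alpha_0$. In \eqref{eq:sister}, $\Gamma$ and $w$ vanish.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:motil}, applied also with $i$ and $l$ exchanged, $\partial_i\tilde b_l=\partial_i\tilde q_{lj}=0$ and $\tilde q_{ij}=0$. With Lemma~\ref{lem:lens} we get $\Gamma(\xi)=\Gamma_0(\rho(x,\xi))$, where
\[
\Gamma_0(\rho)=\tilde m_i(\rho)+\sum_{l\ge1}\alpha_l\rho_l+\alpha_0 .
\]
Put $v_0(y-x)=\alpha_{\tau(y)}\varphi(y-x)$, a function of the relative position and of the type of $y$. Choose integers $n_z\ge2$, and merge $n_z-1$ cells of type $\tau(z)$ into each $z\in\xi$. Every term with $f_0$ disappears at some step, since its argument lacks one of the cells involved. The first term and the integral acquire the same factors $g$, because types with $\alpha_l\neq0$ influence no division rate. Therefore
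\[
\Gamma_0\Big(\sum_{z\in\xi}n_z\varphi(z-x)e_{\tau(z)}\Big)\,p(\xi)=\int v_0(y-x)\,p(\xi+y)\,dy .
\]
The right-hand side does not depend on the $n_z$. Start with all $n_z=2$, and raise one of them to $3$ for a cell with $\varphi(z-x)$ small. This shows that $\nabla\Gamma_0(\rho)=0$ if all entries of $\rho$ exceed $2\varphi(0)$. By continuation $\Gamma_0$ is constant. So $v=v_0$ has the property that, for a constant $c_v$,
\begin{equation}\label{eq:annih}
\int v(y-x)\,p(\xi+y)\,dy=c_v\,p(\xi)\quad\text{for all simple $\xi$ in $B_{2r}$ and all $x\in\xi$ of type $i$.}
\end{equation}

We next show that \eqref{eq:annih} passes to derivatives. Let $v$ be $v_0$ or one of its derivatives, and assume \eqref{eq:annih} for $v$. Add a cell $x'$ of type $i$ at $x+h$. Apply \eqref{eq:annih} to $\xi+x'$, once with $x$ and once with $x'$, and subtract:
\[
\int\big[v(y-x)-v(y-x-h)\big]\,p(\xi+x'+y)\,dy=0 .
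\]
The bracket is the scalar product of $h$ with a smooth vector that equals $\nabla v(y-x)$ at $h=0$. The last assertion of Lemma~\ref{lem:tail}(ii) gives
\[
g(x,\xi-x)\,\omega\cdot\int\nabla v(y-x)\,p(\xi+y)\,dy=0
\]
for every $\omega$. By induction, \eqref{eq:annih} holds with $c_v=0$ on the real span $\mathcal V$ of all derivatives of $v_0$ of order at least one.

Finally we show that $\mathcal V$ has finite dimension. Let $\psi\ge0$ be a nonzero smooth function supported in $B_{r/2}$. For $v\in\mathcal V$, test equation \eqref{eq:master} for the model $\theta$ and three cells against
\[
\psi(x)\,v(y-x)\,v(z-x),
\]
where $x$ has type $i$ and the types of $y$ and $z$ are summed. After integration by parts, each term coming from a Laplacian depends on at least one of $y,z$ only through $p$ and a factor from $\mathcal V$. These terms vanish by \eqref{eq:annih}. So do the division sources of the pairs $\{x,y\}$ and $\{x,z\}$, since the third cell does not influence the division rate where $v\neq0$. By Lemma~\ref{lem:pos}, the source of the pair $\{y,z\}$ gives
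\[
2\iint\psi(x)\,v(y-x)^2\,b(y,x)\,p(x+y)\,dx\,dy\ \ge\ c\,\|v\|_{L^2}^2,\qquad c>0 .
\]
By Lemma~\ref{lem:tail}(i), all remaining terms of \eqref{eq:master}, including $\dot p$, add up to a locally square integrable function $H(x,y,z)$ that is independent of $v$. Thus
\[
c\,\|v\|_{L^2}^2\le|(v,\mathcal Kv)_{L^2}|\qquad\text{for all }v\in\mathcal V,
\]
where $\mathcal K$ has the kernel $\int\psi(x)H(x,x+h,x+h')\,dx$ for $|h|,|h'|\le r$. This operator is Hilbert--Schmidt, so the right-hand side tends to zero along any infinite orthonormal sequence. Hence $\dim\mathcal V<\infty$.

The derivatives of a nonzero function of compact support span a space of infinite dimension, as one sees from the Fourier transform. Therefore $v_0=0$. Then $\Gamma_0=c_{v_0}=0$ by positivity, which proves all claims.
\end{proof}

\begin{theorem}[Global identifiability up to the time scale]\label{thm:main}
Let $d\in\{2,3\}$ and $K\ge1$. Let $\theta$ and $\theta'$ be models with the same kernel that satisfy Assumptions~\ref{ass:rates} and~\ref{ass:low}. Suppose that a snapshot of $\theta$ and a snapshot of $\theta'$, with arbitrary initial laws and ages, have the same law in $B_{5r}$. Then there are $s_1,\dots,s_K>0$, constant on each connected component of the interaction graph of $\theta$, such that
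\[
D_i'=s_iD_i,\qquad b_i'=s_ib_i,\qquad m_i'=s_im_i,\qquad q_{ij}'=s_iq_{ij},\qquad\beta_i'=s_i\beta_i
\]
on all of $[0,\infty)^K$. If the graph is connected, the models compatible with the observation are exactly $\{s\theta:s>0\}$.
\end{theorem}

\begin{proof}
The claims for $D$, $b$ and $q$ were shown in Proposition~\ref{prop:div} and Lemma~\ref{lem:motil}. By Lemmas~\ref{lem:motil} and~\ref{lem:linear}, the sister identity has reduced to
\[
\sum_{z\in\xi}f_0(z,\xi)\,p(\xi-z)=0 .
\]
Fix $z\in\xi$ and merge into every other cell one cell of its own type. Only the term of $z$ survives, so $f_0(z,z+2(\xi-z))=0$. For $z=x$ this reads $\tilde\beta_i(2\rho(x,\eta))=0$. Hence $\beta_i'=s_i\beta_i$ for every $i$, and $\tilde\beta_l=(s_l-s_i)\beta_l$.

Now let $z\ne x$ have a type $l$ with $s_l\ne s_i$. Then $b_i$ does not depend on $\rho_l$, and the same equation reads $\tilde\beta_l(\rho+\sigma e_i)=\tilde\beta_l(\rho)$, with $\rho=2\rho(z,\xi-z)$ and $\sigma=\varphi(z-x)$. Thus $\partial_i\tilde\beta_l=0$ for all $l$. It follows that $\alpha_0=0$, and Lemma~\ref{lem:linear} gives $m_i'=s_im_i$, again for every $i$.

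For each rate $X\in\{b_l,m_l,\beta_l,q_{lj}\}$ we now have $\tilde X=(s_l-s_i)X$ and $\partial_i\tilde X=0$. Together with Lemma~\ref{lem:motil}(ii), this shows that $s_l=s_i$ for adjacent types. Conversely, if $(\mu_t)$ is an evolution of $\theta$ on $[0,T]$, then $(\mu_{st})$ is an evolution of $s\theta$ on $[0,T/s]$ with the same snapshot.
\end{proof}

\begin{corollary}[Unknown kernel]\label{cor:kernel}
Let $\theta$ and $\theta'$ have analytic rates and kernels $\varphi,\varphi'$ of range at most $r$, and let some division rate of $\theta$ be nonconstant. If they have snapshots with the same law in $B_{5r}$, then $\varphi'=\varphi$, and Theorem~\ref{thm:main} applies.
\end{corollary}

\begin{proof}
Equation \eqref{eq:clone} and Lemma~\ref{lem:pos} use $r$ only as an upper bound for the range. Hence $g_i(\rho(o,\eta))=g_i'(\rho'(o,\eta))$ for all finite $\eta$ in $B_{2r}$, where $\rho'$ is formed with $\varphi'$. Choose $i,l$ with $\partial_lg_i\not\equiv0$, and let $\eta$ contain two cells $z_1,z_2$ of type $l$. With a dot for the radial derivative, differentiation gives
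\[
\partial_lg_i(\rho)\,\dot\varphi(z_a)=\partial_lg_i'(\rho')\,\dot\varphi'(z_a),\qquad a=1,2 .
\]
Fix $z_2$ with $\dot\varphi(z_2)\ne0$. For every $z_1$, analyticity allows us to choose the other cells so that $\partial_lg_i(\rho)\neq0$. It follows that $\dot\varphi'(z_1)=\dot\varphi(z_1)\,\dot\varphi'(z_2)/\dot\varphi(z_2)$. Both kernels have compact support and integral one, so they are equal.
\end{proof}

\begin{corollary}[One realization]\label{cor:one}
Let the kernel be known, or let the hypotheses of Corollary~\ref{cor:kernel} hold. If the snapshot is translation invariant and ergodic and the interaction graph is connected, then almost every single configuration determines $\theta$ up to the time scale.
\end{corollary}

\begin{proof}
The law in $B_{5r}$ is determined by the expectations of countably many bounded functions. By the pointwise ergodic theorem, these are almost surely the limits of their averages over translates in growing balls.
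\end{proof}

\begin{remark}[Division cannot be dropped]\label{rem:lost}
The theorem fails if even one type is allowed not to divide. Let $K=2$ and $q=0$, let type $2$ have constant rates, and let $b_1=0$ and $\beta_1=\lambda m_1$. Let the cells of type $1$ form a Poisson process of intensity $\lambda$ that is independent of type $2$. Diffusion preserves this law. The Mecke formula $\mathbb E\sum_{x}f(x,\gamma-x)=\lambda\,\mathbb E\int f(y,\gamma)\,dy$, with sum and integral over type $1$ \citep{last2017}, shows that death and recruitment cancel. So every death rule $m_1(\rho_1,\rho_2)$ produces the same snapshot, and it cannot be decided whether type $2$ kills type $1$.
\end{remark}

\section{Application to tumor-immune tissue}\label{sec:application}

The reaction term that is associated with $\theta$ in the mean-field description is
\[
\mathcal F_i(\rho)=\beta_i(\rho)+\rho_i\Big(b_i-m_i-\sum_jq_{ij}\Big)(\rho)+\sum_j\rho_jq_{ji}(\rho).
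\]
Its Jacobian at an equilibrium plays the role of the interaction matrix in \citet{schlicke2026}. For a connected graph, Theorem~\ref{thm:main} determines $\mathcal F$ on the whole orthant up to a positive constant. The equilibria, cycles, separatrices and basins of attraction of $\dot\rho=\mathcal F(\rho)$ do not depend on this constant and are therefore identifiable. The theorem also separates the summands of $\mathcal F$. It distinguishes killing from inhibited division, and recruitment from local expansion.

As a first example, take tumor cells (type $1$) and effector cells (type $2$) with $q=0$, $\beta_1=0$ and positive constants $c_1,\dots,c_9$:
\[
b_1=c_1,\qquad m_1=c_2\rho_1+c_3\rho_2,\qquad b_2=c_4+\frac{c_5\rho_1}{c_6+\rho_1},\qquad m_2=c_7+c_8\rho_1,\qquad\beta_2=c_9 .
\]
For $c_7>c_4$, the reaction term is that of \citet{kuznetsov1994}, in which a dormant and an escaping state can coexist. The rates are analytic, the graph is connected and $b_2$ is nonconstant. Hence the snapshot law at any stage of growth determines the kernel and, up to the time scale, all rates and both motilities. The uniqueness holds among all models with analytic rates, so the observer need not know the functional form.

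The second example shows that statistics beyond the second order are needed. Take three types with equal motilities, equal constant division and recruitment rates, no switching, and one of the two cyclic killing rules
\[
m_i^+=c_1+c_2\rho_{i+1},\qquad m_i^-=c_1+c_2\rho_{i-1}\qquad(i\bmod3).
\]
Consider an evolution of the first model that is invariant under translations, under $x\mapsto-x$ and under cyclic permutations of the types. Its three intensities agree, as do its three autocorrelations and its six cross correlations. Exchanging the labels $2$ and $3$ gives an evolution of the second model. The two tissues thus have the same structure factor at every wavenumber and every time, although each killing relation is reversed. This is a cell-level counterpart of the isotropic exception in the linear theory. By Theorem~\ref{thm:main}, the two snapshot laws differ at every positive time.

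\section{Discussion}\label{sec:discussion}

By Theorem~\ref{thm:main}, the time scale is the only ambiguity for every connected model of the class. Reciprocal interactions, equal motilities and symmetric rules cause no exceptions, and the tissue may be transient and inhomogeneous. The ratios of division and switching rates to motilities are given by explicit tails (Proposition~\ref{prop:div}). Death and recruitment are obtained through a uniqueness argument.

The closest work is \citet{schlicke2026}. We have taken from it the question, the use of the wavenumber dependence created by diffusion, and the observation that for fixed data the equations are linear in the parameters. Our theorem does not contain that result, which concerns a Gaussian field and needs only second-order statistics at finitely many wavenumbers. For finite-dimensional diffusions with known noise, the stationary law determines the drift on a known graph without $2$-cycles in the linear case \citep{dettling2023}. This has been extended to nonlinear drifts on acyclic graphs \citep{schwank2026a} and, under a convexity condition on the density, on graphs without $2$-cycles \citep{schwank2026b}. Rate constants of a known reaction network have been identified from the stationary linear noise approximation \citep{grunberg2023}. These results rely on stationarity.

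For discrete individuals, \citet{miles2023} infer rates from snapshots of independent particles, and \citet{detto2013} fit parametric ecological models to static patterns through moment equations. \citet{lavancier2021} estimate birth and death intensities nonparametrically from observations over time. \citet{somer2026} reconstruct neighborhood-dependent dynamics from one section with the help of a division marker, whereas no marker is used here. We are not aware of an earlier uniqueness theorem for unknown nonlinear interaction rules of a particle system observed at one nonstationary time.

Several ingredients have a history. Branching particles whose rates depend on a smoothed local density are standard \citep{oelschlager1989,bolker1997,etheridge2024}. The short-range pair correlation created by division and diffusion was analyzed by \citet{young2001}. The idea that correlations between relatives reveal dynamics from a static observation appears in \citet{hormoz2015}, where the kinship is known. Here kinship is unobserved, and the sister correlation serves to eliminate the time derivative and to vary the multiplicity of cells in the rates.

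The result has limitations. First, it concerns exact laws and provides neither a stability estimate nor a sample size. The proof uses arbitrarily close pairs and rare neighborhoods, and a homogeneous ergodic tissue is needed to pass from one realization to its law. Second, cells are points and daughters start at the position of the mother. For real cells the tails can describe at most the range between the cell diameter and the sensing radius. Third, all rates depend on one kernel, and there is no chemotaxis or mechanical force. Unknown detection probabilities and thin sections through three-dimensional tissue, both raised by \citet{schlicke2026}, remain open for this model.

\end{document}
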